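# How Much Reserve Does a Hindsight Reference Miss? Sharp Limits for Prediction-Free Management of Seasonal Hydrogen Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

Seasonal hydrogen storage can be dispatched by tracking an average of state-of-charge (SoC) trajectories that were optimal in hindsight for past years. This paper asks whether that average is the right target. We consider a year of $T$ periods with convex costs and independent, seasonally varying weather. As $T\to\infty$, whenever the tank is nearly empty or nearly full, an optimal prediction-free policy keeps **1.8628… times** the reserve of the hindsight average. This factor does not depend on the costs, the climate or the tank size. The smallest achievable regret is $(0.8595\ldots+o(1))\,\Gamma T^{1/3}$, where $\Gamma$ is an explicit integral, and a barrier policy attains it. Quadratic tracking of the kernel-weighted hindsight reference has regret $\Omega(\sqrt T)$ for every penalty coefficient and every number of historical years. Perfect forecasts of $o(T^{2/3})$ periods do not improve the optimal leading constant.

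**Highlights**

- A universal ratio between causal and hindsight reserves
- Optimal regret for seasonal storage, with its exact constant
- A square-root lower bound for quadratic reference tracking
- A forecast-length threshold at $T^{2/3}$, up to one logarithm

## 1. Introduction

### 1.1 Background and motivation

Qi, Huang, Fan and Xu [1], building on Guo et al. [2], operate a hydrogen-battery microgrid in two stages. Each historical year is first optimized with perfect foresight. The resulting hydrogen trajectories are then averaged by kernel regression and tracked through a quadratic penalty.

Their experiments show that this reference helps greatly, but also that tighter tracking eventually raises cost. This suggests a question. *Even with unlimited history, how far is the hindsight average from the SoC that an optimal operator would hold, and what does tracking it cost?*

### 1.2 Literature review

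Schmidt [3] shows numerically that limited foresight makes long-duration storage stockpile energy. The closest regret analysis is by Anunrojwong, Kumar and Kumar [4], who treat storage trading with i.i.d. prices. They obtain rates up to logarithmic factors, including polylogarithmic regret for regular price densities that are positive at the median. They also prove a square-root lower bound for a policy that ignores the storage boundary. Related guarantees cover exogenous replenishment [5] and comparison with a fixed policy class [6].

Lifshits and Setterqvist [7] compare causal and anticipative smoothing of Brownian motion in a fixed band. Cruise et al. [8] develop the shadow-price theory of deterministic storage.

Several of our tools are classical. Cube-root scaling appears in queues passing through saturation [9] and in maxima of processes with parabolic drift, studied by Barbour, Daniels, Skyrme and Groeneboom (see [10]). The diffusion behind our policy is that of Ferrari and Spohn [11]. We also use the logarithmic transformation of stochastic control [12] and the level-set decomposition of total-variation problems [13].

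### 1.3 Research gap

Table 1 compares the closest studies. To our knowledge, two points have not been settled.

(1) No formula gives the bias of a hindsight SoC reference.

(2) The optimal regret of seasonal storage is unknown, as is the forecast length needed to reduce it.

**Table 1.** Closest results.

| Reference | Uncertainty | Regret | Reserve bias |
|---|---|---|---|
| [1] | Arbitrary | $O(\sqrt{T(1+P_x)})$ on penalized losses, path length $P_x$ | Not studied |
| [3] | Seasonal, independent | Not bounded | Numerical |
| [4] | i.i.d. | Exponents, up to logarithms | No ratio given |
| This paper | Seasonal, independent | Order $T^{1/3}$, exact constant | Exact ratio |

### 1.4 Contributions

**(1) Optimal performance.** We find the leading terms of the causal and hindsight optima, construct an asymptotically optimal policy, and locate the forecast threshold (Theorem 1).

**(2) Reference bias.** We prove the universal reserve ratio for every asymptotically optimal policy (Theorem 2).

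**(3) Tracking loss.** We show that neither penalty tuning nor more data makes quadratic tracking order-optimal (Theorem 3).

### 1.5 Paper organization

Sections 2 and 3 set up the model and the problem. Section 4 contains the policy and the theorems. Section 5 works out an example, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Seasonal hydrogen storage model

### 2.1 Equivalent period cost

In period $t=1,\dots,T$, the operator adds $u_t$ units of hydrogen to the tank:
$$E_t=E_{t-1}+u_t\in[0,KT],\qquad E_0=e_0T,\quad 0<e_0<K.$$
The weather and load vectors $\xi_t$ are independent and uniformly bounded, and $\xi_t$ has law $P_{t/T}$. The measurable function $c(u,\xi)$ is the least cost of operating one period with net hydrogen production $u$. It can include conversion losses, diesel, curtailment and a battery that is cyclic within the period. Stagewise independence and cyclic short-term storage are also used in [3].

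*Assumption 1.* The domain of $c(\cdot,\xi)$ is a closed subinterval of $[-1,1]$ containing $0$. On it, $c(\cdot,\xi)$ is convex, $L$-Lipschitz and bounded in modulus by $L$.

For a hydrogen price $a$, let $\ell(a,\xi)=\min_u[c(u,\xi)-au]$, and let $U(a,\xi)$ be a measurable minimizer. Then $U$ is nondecreasing in $a$, and $\partial_a\ell=-U$ almost everywhere. Also $U\ge0$ for $a>L$ and $U\le0$ for $a<-L$. Let $m(s,a)$ be the mean of $U(a,\xi)$ under $P_s$.

### 2.2 Seasonal structure

*Assumption 2.* There is a continuous price $p:[0,1]\to\mathbb R$ such that $e(s)=e_0+\int_0^s m(r,p(r))\,dr$ stays in $[0,K]$. The year splits into finitely many closed intervals, on each of which $p$ is $C^1$ and one of the following holds:

- *free season:* $p$ is constant;
- *empty season:* $e=0$ and $p'<0$;
- *full season:* $e=K$ and $p'>0$.

Empty and full seasons are called *shoulder seasons*, and there is at least one.

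These are the optimality conditions of the mean problem (compare [8]), in strict form. They describe a tank that is too small to level the price over the year.

*Assumption 3.* Near the graph of $p$, the mean $m$ is $C^1$ and the variance of $U(a,\xi)$ under $P_s$ is continuous in $(s,a)$. Moreover,
$$\kappa(s):=\partial_am(s,p(s))>0,\qquad \sigma^2(s):=\operatorname{Var}_{P_s}U(p(s),\xi)>0.$$

**Remark 1 (Scope).** Assumption 3 reflects smooth, power-dependent efficiency. It excludes piecewise-linear costs with finitely many fixed slopes. Relative to [1], we also relax the binary operating constraints, omit ramping between periods, and replace the terminal constraint by a salvage price.

## 3. Long-term energy management problem

### 3.1 Problem formulation

The yearly cost is
$$J=\sum_{t=1}^Tc(u_t,\xi_t)-p(1)E_T.$$
Let $J^*$ be its minimum with perfect foresight, and set $\mathrm{Reg}=\mathbb E[J-J^*]$.

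A policy has *window* $W$ if $u_t$ depends only on $\xi_1,\dots,\xi_{t+W}$ and on data independent of the current year. It may know the laws $P_s$. It is *prediction-free* if $W=0$.

The *reserve* $d_t$ is the stock $E_t$ in an empty season and the headroom $KT-E_t$ in a full season.

### 3.2 Cost decomposition

Write
$$n=T^{1/3},\quad p_t=p(t/T),\quad p_{T+1}=p_T,\quad \bar E_t=Te(t/T),\quad \bar u_t=\bar E_t-\bar E_{t-1}.$$
Abbreviate $U_t(a)=U(a,\xi_t)$ and $\ell_t(a)=\ell(a,\xi_t)$. Put $\zeta_t=U_t(p_t)$ and $v_t=u_t-\zeta_t$. Then $\mathbb E\zeta_t=\bar u_t+O(1/T)$. For $I\subseteq[0,1]$, "$t\in I$" means $t/T\in I$. Positive constants $C,c_0$ are independent of $T$ and may change between lines.

Summation by parts gives
$$J=J^0+\sum_{t=1}^T(D_t+H_t),\tag{1}$$
where
$$D_t=D_t(u_t)=c(u_t,\xi_t)-p_tu_t-\ell_t(p_t)\ge0,\qquad H_t=(p_t-p_{t+1})(E_t-\bar E_t).$$
The term $J^0=\sum_t[\ell_t(p_t)+p_t\bar u_t]-p_T\bar E_T$ does not depend on the policy.

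In a free season, $H_t=0$. In a shoulder season, $H_t=|p_t-p_{t+1}|\,d_t$ is a holding cost on the reserve. All terms in the sum (1) are bounded, so periods at the ends of finitely many fixed intervals contribute $O(1)$. We omit such periods without comment.

Define $G_t(\delta)=\int_0^\delta[U_t(p_t+r)-\zeta_t]\,dr\in[0,2|\delta|]$. By the definition of $\ell_t$,
$$D_t\ge\delta v_t-G_t(\delta)\quad\text{for all }\delta,\qquad\text{with equality if }u_t=U_t(p_t+\delta).\tag{2}$$
By Assumption 3, uniformly in $t$ as $\delta\to0$,
$$\mathbb EG_t(\delta)\sim\mathbb ED_t(U_t(p_t+\delta))\sim\tfrac12\kappa(t/T)\delta^2.\tag{3}$$
Together with monotonicity, Assumption 3 also gives, for $\delta$ in any bounded set,
$$\operatorname{sign}(\delta)\,\mathbb E[U_t(p_t+\delta)-\zeta_t]\ge c_0|\delta|.\tag{4}$$

## 4. Prediction-free barrier framework

### 4.1 Motivations

Heuristically, a reserve of size $d$ costs about $d/T$ per period to hold. Confining random fluctuations to it costs about $1/d^2$ per period. The two costs balance at $d\approx n$.

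On that scale the relevant operator, for constants $\hat\sigma,\hat\kappa>0$, is
$$\mathcal Hf=\tfrac12\hat\sigma^2f''-\tfrac12\hat\kappa(f')^2.$$
Let $V$ be affine, and let $\psi>0$ be a Dirichlet ground state of
$$-\frac{\hat\sigma^4}{2\hat\kappa}\psi''+V\psi=\mu\psi.\tag{5}$$
Substitution shows that
$$f_0=-(\hat\sigma^2/\hat\kappa)\log\psi\quad\text{satisfies}\quad\mathcal Hf_0+V=\mu.\tag{6}$$
The function $f_0$ is convex. Indeed, $(\psi')^2-\psi\psi''$ is nonnegative at both ends of the interval, and it is monotone because its derivative is a constant multiple of $\psi^2$.

Let $-\alpha=-2.338107\ldots$ be the first zero of the Airy function. On $(0,\infty)$ with $V(y)=hy$ and $h>0$, the ground state is
$$\psi(y)=\operatorname{Ai}\big((2\hat\kappa h/\hat\sigma^4)^{1/3}y-\alpha\big),\qquad \mu=2^{-1/3}\alpha\,(\hat\sigma^4h^2/\hat\kappa)^{1/3}.\tag{7}$$

### 4.2 Two-stage policy

**Algorithm 1.** The parameters are a partition of the seasons into intervals, a width $w$, a barrier weight $\eta$ and a cap $M$. Appendix B.1 specifies them.

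*Offline stage.* For each interval $I$ of the partition:

1. Choose $\hat\sigma>\max_I\sigma$ and $0<\hat\kappa<\min_I\kappa$, and put $h=\max_I|p'|$.
2. Take $V(y)=h(w-y)$ in a full season and $V(y)=hy$ otherwise. Solve (5) on $(0,w)$ and call the eigenvalue $\mu_I$.
3. Put $f=f_0+\eta b$, where $b(y)=1/y+1/(w-y)$.
4. Define $F_I'(x)$ as $f'(x/n)/n$ clipped to $[-M,M]$. Extend it by $-M$ for $x\le0$ and by $M$ for $x\ge wn$. Normalize $F_I(wn/2)=0$.

*Online stage.* Let $x_t=E_t-\big(1-\frac{wn}{KT}\big)\bar E_t$. In period $t\in I$, post the price $p_t-F_I'(x_{t-1})$ and dispatch
$$u_t=U_t\big(p_t-F_I'(x_{t-1})\big).$$

**Remark 2 (Information).** The policy uses the climate but no forecast. Its price is fixed before $\xi_t$ is seen, and only the dispatch within the period responds to $\xi_t$.

### 4.3 Reference tracking

For comparison, take $N$ independent historical years $\xi^i$ with the same law as the current year. Let $E^i$ be their hindsight-optimal trajectories, selected by a fixed measurable rule. For a fixed bandwidth $\nu>0$, the reference of [1] is
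$$R_t=\sum_{i=1}^N\omega_{i,t}E^i_t,\qquad \omega_{i,t}\propto\exp\Big(-\frac1{t\nu^2}\sum_{j\le t}\|\xi_j-\xi^i_j\|^2\Big),\qquad\sum_i\omega_{i,t}=1.$$
The *tracking policy* solves problem $(\mathbf P_3)$ of [1] in each period:
$$\min_u\ c(u,\xi_t)+\varphi(E_{t-1}+u-R_t)^2\quad\text{s.t.}\quad0\le E_{t-1}+u\le KT.\tag{8}$$
Both $N\ge1$ and $\varphi\ge0$ may depend on $T$.

Each exponent in the weights is an average of $t$ independent bounded variables, and all exponents have the same mean. Hoeffding's and Minkowski's inequalities therefore give, uniformly in $N$,
$$N\omega_{i,t}\le C,\qquad\|N\omega_{i,t}-1\|_{L^8}\le Ct^{-1/2}.\tag{9}$$

### 4.4 Performance

Let $B$ be two-sided standard Brownian motion, and define
$$\beta=\mathbb E\max_{r\in\mathbb R}\big(B(r)-r^2/2\big)=0.99619\ldots,\qquad\gamma=2^{-1/3}\alpha=1.85575\ldots.$$
The value of $\beta$ is from [10, Eq. (2.5)]. Put
$$\Gamma_I=\int_I\Big(\frac{\sigma^4(p')^2}{\kappa}\Big)^{1/3}ds,\qquad\Gamma=\Gamma_{[0,1]}.$$
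Assumptions 1–3 hold throughout, and $T\to\infty$.

**Theorem 1 (Optimal regret).**

(a) $\mathbb E[J^*-J^0]=(\beta+o(1))\,\Gamma T^{1/3}$.

(b) If $W=o(T^{2/3})$, the infimum over policies with window $W$ is
$$\inf\mathrm{Reg}=(\gamma-\beta+o(1))\,\Gamma T^{1/3}.$$
Algorithm 1, with suitable parameters, attains this value with $W=0$.

(c) If $W/(T^{2/3}\log T)\to\infty$, some policy with window $W$ has $\mathrm{Reg}=o(T^{1/3})$.

**Theorem 2 (Reserve ratio).** Let $I$ be a closed interval of positive length in a shoulder season. Then
$$\frac1T\sum_{t\in I}\mathbb Ed_t=\Big(\frac23\chi+o(1)\Big)\,T^{1/3}\int_I\Big(\frac{\sigma^4}{\kappa|p'|}\Big)^{1/3}ds.$$
Here $\chi=\beta$ for the hindsight optimum and for the reference $R_t$. For every sequence of policies with window $o(T^{2/3})$ attaining the asymptotic value in Theorem 1(b), $\chi=\gamma$. The ratio of the two reserves therefore tends to
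$$\gamma/\beta=1.8628\ldots.$$

**Theorem 3 (Tracking loss).** Suppose that $p>0$ on some full season. For large $T$, policy (8) has $\mathrm{Reg}\ge c_0\sqrt T$, uniformly in $N$ and $\varphi$.

**Remark 3 (Relation to [1]).** Theorem 3 concerns the true operating cost when (8) is solved exactly. It does not contradict the bound in [1], which concerns an online approximation of (8) and measures regret in the penalized losses.

Theorems 1 and 2 rest on a local bound in which the holding cost is reweighted.

**Lemma 1.** Let $I$ be as in Theorem 2, and fix $\theta>0$. Then
$$\mathbb E\sum_{t\in I}(D_t+\theta H_t)\ge(\chi\theta^{2/3}\Gamma_I-o(1))\,n.$$
This holds with $\chi=\beta$ for every feasible schedule, and with $\chi=\gamma$ for every policy with window $o(n^2)$.

***Proof of Theorem 1.*** Lemma 1, proved in Appendix A, gives the lower bounds on taking $\theta=1$ in each shoulder season. Appendix B.1 shows that Algorithm 1 has $\mathbb E[J-J^0]\le(\gamma\Gamma+o(1))n$. Appendix B.2 gives $\mathbb E[J-J^0]\le(\beta\Gamma+o(1))n$ for the windows in (c). Since $J^*\le J$, part (a) follows. Subtracting (a) gives (b) and (c). ∎

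***Proof of Theorem 2.*** For the hindsight optimum and for the stated policies, $\mathbb E[J-J^0]=(\chi\Gamma+o(1))n$. Applying Lemma 1 with $\theta=1$ outside $I$ gives
$$\mathbb E\sum_{t\in I}(D_t+H_t)\le(\chi\Gamma_I+o(1))n.$$
Subtracting this from Lemma 1 on $I$ yields
$$(\theta-1)\,\mathbb E\sum_{t\in I}H_t\ge\big((\theta^{2/3}-1)\chi\Gamma_I-o(1)\big)n.$$
Let $T\to\infty$, and then let $\theta\to1$ from each side. We obtain $n^{-1}\mathbb E\sum_{t\in I}H_t\to\frac23\chi\Gamma_I$. Since $H_t=(|p'(t/T)|+o(1))d_t/T$, subdividing $I$ gives the formula.

The expected reserve of $R_t$ is $\mathbb E[N\omega_{1,t}d^1_t]$, where $d^1_t\le KT$ is the reserve of $E^1$. Shoulder seasons have $t\ge c_0T$, because $0<e_0<K$. By (9), $\mathbb P(|N\omega_{1,t}-1|>\epsilon)=O(T^{-4})$ for each $\epsilon>0$. The expected reserve is thus $(1+o(1))\mathbb Ed^1_t+o(1)$. ∎

Theorem 3 is proved in Appendix C.

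## 5. Case study

The following example is analytical. Let $c(u,\xi)=u+\frac12(u-\xi)^2$ on $[-1,1]$. Under $P_s$, let $\xi$ equal $-\frac14\cos2\pi s$ plus a uniform variable on $[-\frac14,\frac14]$. Take $K=\frac{\sqrt3}{8\pi}-\frac1{24}$ and $e_0=K/2$.

The assumptions hold with $p(s)=1+\frac14\cos2\pi s$ clipped to $[\frac78,\frac98]$, $\kappa=1$ and $\sigma^2=1/48$. The empty season is $[\frac16,\frac13]$ and the full season is $[\frac23,\frac56]$. This gives $\Gamma\approx0.0331$.

The optimal prediction-free regret is asymptotically about $0.0284\,T^{1/3}$, while policy (8) loses $\Omega(\sqrt T)$. Near the middle of either shoulder season, the reference holds a reserve of about $0.043\,T^{1/3}$ and an optimal policy holds about $0.081\,T^{1/3}$.

## 6. Conclusion

Under Assumptions 1–3, the analysis shows the following.

(1) Hindsight averages hold about 54% of the optimal shoulder-season reserve, however many years are averaged.

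(2) The value of perfect foresight is of order $T^{1/3}$, and its leading term comes entirely from the shoulder seasons.

(3) A seasonal price with a barrier attains the optimal constant, whereas quadratic tracking misses the optimal order.

These results are asymptotic. Correlated weather, nonconvex operation and a battery that carries energy between periods remain open.

## Appendix A. Proof of the local lower bounds

The substitution $(u,E,a)\mapsto(-u,KT-E,-a)$ exchanges full and empty seasons. We therefore take $I$ in an empty season, where $\bar E_t=0$ and $\mathbb E\zeta_t=0$. Let $t_0,\dots,t_1$ be its periods.

### A.1 Arbitrary schedules

For $a\in[p_{t_1},p_{t_0})$, let $\tau_a$ be the last $t\in I$ with $p_t>a$. Put $U_t^\theta(a)=U_t(p_t+\theta(a-p_t))$ and
$$S_\tau=\sum_{t=t_0}^{\tau_a}U^\theta_t(a)-\sum_{t=t_0}^{\tau}U^\theta_t(a),\qquad Q_I^\theta(a)=\max_{t_0-1\le\tau\le t_1}S_\tau.$$
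With $u_t$ in place of $U^\theta_t(a)$, the difference of sums equals $E_{\tau_a}-E_\tau\le E_{\tau_a}$. Hence
$$Q_I^\theta(a)\le E_{\tau_a}+\sum_{t\in I:\,p_t>a}(U_t^\theta(a)-u_t)_++\sum_{t\in I:\,p_t\le a}(u_t-U^\theta_t(a))_+.$$
Maximizing (2) over $\delta$ gives
$$D_t\ge\int_{-\infty}^{p_t}(U_t(a)-u_t)_+\,da+\int_{p_t}^\infty(u_t-U_t(a))_+\,da,$$
since at most one of these integrals is nonzero. Also $\int E_{\tau_a}\,da=\sum_{t_0\le t<t_1}H_t$. Integrating over $a$, we get
$$\sum_{t\in I}(D_t+\theta H_t)\ge\theta\int Q^\theta_I(a)\,da-O(1).\tag{10}$$

Fix $a=p(s)$ with $s$ interior to $I$. For $|t-\tau_a|=O(n^2)$, the variable $U_t^\theta(a)$ has variance $\sigma^2(s)+o(1)$ and mean
$$\theta\kappa(s)|p'(s)|(t-\tau_a)/T+o(1/n).$$
By Donsker's theorem for bounded independent arrays, on compact sets of $r$,
$$n^{-1}S_{\tau_a+\lfloor rn^2\rfloor}\Rightarrow\sigma B(r)-\theta\kappa|p'|r^2/2.$$

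By (4), $\mathbb ES_{\tau_a\pm k}\le-c_0k(k-1)/T$. Hoeffding's maximal inequality then gives, for $z\ge0$ and $j=0,1,\dots$, uniformly in $a$,
$$\mathbb P\Big(\max_{jn^2\le|\tau-\tau_a|<(j+1)n^2}S_\tau>zn\Big)\le2\exp\Big(-c_0\frac{(z+j^2)^2}{j+1}\Big).$$
This localizes the maximum and makes $Q^\theta_I(a)/n$ uniformly integrable. By Brownian scaling, its mean converges boundedly to $\beta\sigma^{4/3}(\theta\kappa|p'|)^{-1/3}$. Substituting $|da|=|p'|\,ds$ yields
$$\mathbb E\int Q_I^\theta(a)\,da=(\beta\theta^{-1/3}\Gamma_I+o(1))\,n.\tag{11}$$
Combining (10) and (11) proves the case $\chi=\beta$. ∎

### A.2 Policies with short windows

Take $\hat\sigma=\min_I\sigma$, $\hat\kappa=\max_I\kappa$ and $h=\theta\min_I|p'|$, so that $\theta H_t\ge hE_t/T$. Let $f_0$ and $\mu$ be given by (6) and (7). It suffices to prove the lower bound $(|I|\mu-o(1))n$, because subdividing $I$ then gives a Riemann sum for $\gamma\theta^{2/3}\Gamma_I$. We may assume $\sum_{t\in I}\mathbb EH_t\le Cn$, since otherwise the bound is immediate.

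**(1) Test function.** Fix a small $\epsilon>0$ and then a large $A$. Let $f(y)=f_0(y+\epsilon)$ on $[0,A]$. Extend $f$ to $\mathbb R$ by setting $f''(y)=q(y)f_0''(y+\epsilon)$. Here $q$ is continuous, takes values in $[0,1]$, equals $1$ on $[0,A]$, and has compact support in $(-\epsilon,\infty)$.

Then $f$ is convex and Lipschitz, and $f''$ is bounded and uniformly continuous. Since $f'(0)<0<f'(A)$, the function $f$ is bounded below.

For $y\ge A$ we have $0\le f'(y)\le f_0'(y+\epsilon)$. Moreover $f_0''(y)\to0$, because $(\log\operatorname{Ai})''(y)\sim-1/(2\sqrt y)$. For large $A$, (6) therefore gives
$$\mathcal Hf(y)+hy\ge\mu-2h\epsilon\qquad(y\ge0).\tag{12}$$

**(2) Absorbing the forecast.** Choose an integer $\Lambda$ with $\max(W,n)=o(\Lambda)$ and $\Lambda=o(n^2)$. For $t_0\le t\le t_1-W-\Lambda$, put
$$y_t=\frac1n\Big(E_t+\sum_{j=t+1}^{t+W}\zeta_j\Big),\qquad Z=\frac1n\sum_{j=t+W+1}^{t+W+\Lambda}\zeta_j.$$
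Then $Z$ is centered and independent of $y_t$, and
$$y_{t+\Lambda}=y_t+Z+\frac1n\sum_jv_j.$$
Here and below, $j$ runs from $t+1$ to $t+\Lambda$. Convexity and (2), with $\delta=-f'(y_t+Z)/n$, give the pathwise inequality
$$\sum_jD_j+f(y_{t+\Lambda})\ge f(y_t+Z)-\sum_jG_j(\delta).\tag{13}$$

**(3) Expectations.** For fixed $z$, the variable $(n^2/\Lambda)\sum_jG_j(z/n)$ has mean at most $\hat\kappa z^2/2+o(1)$. Its variance is $O(n/\Lambda)=o(1)$, since $\mathbb EG_j(z/n)^2=O(n^{-3})$. It is monotone in $z$ on each side of $0$, so a finite grid makes this upper estimate uniform, in $L^1$, over $|z|\le\|f'\|_\infty$. The estimate thus applies to the random $\delta$:
$$\mathbb E\sum_jG_j(\delta)\le\frac\Lambda{n^2}\Big(\frac{\hat\kappa}2\,\mathbb Ef'(y_t+Z)^2+o(1)\Big).$$
Taylor's formula, with $\mathbb EZ^2\ge\hat\sigma^2\Lambda/n^2$ and $\mathbb EZ^4=O(\Lambda^2/n^4)$, gives
$$\mathbb E[f(y_t+Z)-f(y_t)]\ge\frac\Lambda{n^2}\Big(\frac{\hat\sigma^2}2\,\mathbb Ef''(y_t)-o(1)\Big).$$
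Both $y_t$ and $y_t+Z$ differ from $E_t/n\ge0$ by $o(1)$ in $L^2$. So (12) and (13) imply, uniformly in $t$ and in the policy,
$$\frac1\Lambda\mathbb E\Big[\sum_jD_j+f(y_{t+\Lambda})-f(y_t)\Big]+\theta\,\mathbb EH_t\ge\frac{\mu-2h\epsilon-o(1)}{n^2}.\tag{14}$$

**(4) Summation.** We have $\sum_{t\in I}\mathbb EE_t=O(nT)$. By averaging, there is a $t^*\in[t_1-2\epsilon|I|T,\ t_1-\epsilon|I|T]$ such that the mean of $\mathbb EE_t$ over $[t^*,t^*+\Lambda)$ is $O(n)$.

Sum (14) over $t_0\le t<t^*$. Each $D_j$ receives total weight at most $1$, and the terms in $f$ telescope to at most $O(1)$. Thus
$$\mathbb E\sum_{t\in I}(D_t+\theta H_t)\ge(1-2\epsilon)|I|(\mu-2h\epsilon-o(1))\,n.$$
Letting $\epsilon\to0$ completes the proof. ∎

## Appendix B. Proof of the upper bounds

### B.1 Algorithm 1

**(1) Parameters.** Fix $\epsilon>0$. By the Rayleigh principle, as $w\to\infty$, $\mu_I$ tends to the value in (7), or to $0$ if $h=0$. Choose a fine partition, tight constants $\hat\sigma,\hat\kappa$, and then a large $w$, so that
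$$\sum_I|I|\mu_I\le\gamma\Gamma+\epsilon.$$

Put $z=\min(y,w-y)$. We have
$$\mathcal Hf-\mathcal Hf_0=\eta\hat\sigma^2\Big(\frac{b''}2+\frac{b'\psi'}\psi\Big)-\frac{\hat\kappa}2\eta^2(b')^2.$$
Since $\psi(0)=\psi''(0)=0<\psi'(0)$, we have $\psi'/\psi=1/y+O(y)$ near $0$, and similarly near $w$. The terms of order $z^{-3}$ in the bracket therefore cancel. The right side is at most
$$C\eta/z-c_0\eta^2/z^4+C\eta^2\le C\eta^{2/3}.$$
Choose $\eta$ so small that $\mathcal Hf+V\le\mu_I+\epsilon$ on $(0,w)$ for every $I$.

By (3) and Assumption 3, there is a $\delta_0>0$ such that, for $|\delta|\le\delta_0$ and $t\in I$,
$$\mathbb EG_t(\delta)\ge(\hat\kappa/2+c_0)\delta^2,\qquad\mathbb E\big(U_t(p_t+\delta)-\mathbb E\zeta_t\big)^2\le\hat\sigma^2-c_0.\tag{15}$$
The function $G_t$ is convex with $G_t(0)=0$. We can therefore choose $M>L+\max|p|+\delta_0$ with $\mathbb EG_t(\pm M)\ge1+K\max|p'|$.

**(2) Feasibility.** Near the ends of $(0,w)$, we have $|f'|\asymp z^{-2}$. If $E_{t-1}<1$, then $x_{t-1}<1$. For large $T$ the posted price is then $p_t+M>L$, so $u_t\ge0$. Likewise $E_{t-1}>KT-1$ implies $x_{t-1}>wn-1$ and $u_t\le0$. Since $|u_t|\le1$, the policy is feasible.

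**(3) One period.** Write $F=F_I$, $x=x_{t-1}=ny$ and $\delta=-F'(x)$. The increment $\Delta=x_t-x$ satisfies $|\Delta|\le2$ and
$$\Delta=v_t+\zeta_t-\mathbb E\zeta_t+O(n^{-2}).$$
Let $F''_*$ be the essential supremum of $F''$ on $[x-2,x+2]$. Conditionally on the past, the equality case of (2) gives
$$\mathbb E[D_t+F(x_t)-F(x)]+H_{t-1}\le-\mathbb EG_t(\delta)+C|\delta|n^{-2}+\tfrac12F_*''\,\mathbb E\Delta^2+H_{t-1}.\tag{16}$$

On $(0,w)$ we have $f''\asymp z^{-3}$ and $|f'''|\le Cz^{-4}$. Wherever $F'$ is not clipped, $z\ge c_0n^{-1/2}$. Hence $F''_*=O(n^{-1/2})$ for every $x$. If $|\delta|<M$, we also have
$$F''_*\le(1+o(1))f''(y)/n^2,\qquad H_{t-1}\le V(y)/n^2.$$
There are three cases.

- If $|\delta|\le\delta_0$, then (15) bounds the right side of (16) by $n^{-2}(\mathcal Hf(y)+V(y))+O(n^{-4})$.
- If $\delta_0<|\delta|<M$, then $\mathbb EG_t(\delta)\ge c_0$ and the other terms are $o(1)$. The right side is negative.
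- If $|\delta|=M$, the right side is negative because $H_{t-1}\le K\max|p'|$.

In every case, the right side of (16) is at most $(\mu_I+2\epsilon)/n^2$ for large $T$.

**(4) Summation.** All intervals share the barrier $\eta b$, and $f_0'=O(1/z)$. So any two derivatives $F_I'$ agree outside $(0,wn)$ and differ inside it by at most
$$\min\{2M,\ C/\min(x,wn-x)\}.$$
Each change of interval therefore costs $O(\log T)$. Also $F(x_0)=O(1)$ and $F\ge-C$. Summing (16) gives
$$\mathbb E[J-J^0]\le(\gamma\Gamma+3\epsilon)n+O(\log T).$$
Let $\epsilon$ decrease to $0$ sufficiently slowly with $T$. ∎

### B.2 Policies with long windows

We may assume $W\le T^{5/6}$. Cut each season into blocks of at most $W$ periods, using $O(T/W)$ blocks in total. Fix $M>L+\max|p|$.

**(1) Policy.** At the start of a block $\mathcal B$, minimize
$$\sum_{t\in\mathcal B}\Big[c(\tilde u_t,\xi_t)+M|\tilde E_t-\tilde E_{t-1}-\tilde u_t|\Big]$$
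subject to $\tilde E_t\in[0,KT]$, with the initial and final states fixed at $\bar E$. Implement $E_t$ as $E_{t-1}+\tilde u_t$ clipped to $[0,KT]$. The resulting $u_t$ lies between $0$ and $\tilde u_t$, so it is feasible. Moreover,
$$|E_t-\tilde E_t|+|u_t-\tilde u_t|\le|E_{t-1}-\tilde E_{t-1}|+|\tilde E_t-\tilde E_{t-1}-\tilde u_t|.$$
Summing over the year shows that $J+p_T\bar E_T$ is at most the sum of the block minima.

**(2) Duality.** By the minimax theorem, a block minimum equals the maximum over $\lambda\in[-M,M]^{\mathcal B}$ of
$$\Phi_{\mathcal B}(\lambda)=\sum_{t\in\mathcal B}[\ell_t(\lambda_t)+\lambda_t\bar u_t]-\sum_{t,\,t+1\in\mathcal B}\Big[\bar E_t(\lambda_t-\lambda_{t+1})_++(KT-\bar E_t)(\lambda_{t+1}-\lambda_t)_+\Big].$$
The second sum vanishes at $\lambda=p$. Therefore
$$J-J^0\le\sum_{\mathcal B}\big[\max\Phi_{\mathcal B}-\Phi_{\mathcal B}(p)\big].$$
With $A_a=\{t\in\mathcal B:\lambda_t>a\}$, decomposition into level sets gives
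$$\Phi_{\mathcal B}(\lambda)-\Phi_{\mathcal B}(p)=\int_{-M}^M\Big[\sum_{t\in\mathcal B}(\mathbf 1_{p_t>a}-\mathbf 1_{t\in A_a})(U_t(a)-\bar u_t)-\operatorname{pen}(A_a)\Big]da.$$
Here $\operatorname{pen}$ charges $\bar E_t$ for each exit from the set and $KT-\bar E_t$ for each entry. Replacing $\bar u_t$ by $\mathbb E\zeta_t$ costs $O(1)$ over the year.

**(3) Reduction to random walks.** The inner sum is at most $2W=o(T)$. Within a block, either all entries or all exits cost at least $KT/3$. Suppose that entries do, as is the case in an empty season. The other case is symmetric.

Only initial segments $A_a$ can then give a positive integrand. The integrand is thus at most $Q_{\mathcal B}(a)$, the maximum of the inner sum over initial segments. This maximum is nonnegative, since $\{t\in\mathcal B:p_t>a\}$ is an initial segment.

Suppose first that $a$ is at distance $r>0$ from the range $[\min_{\mathcal B}p_t,\max_{\mathcal B}p_t]$. By (4), $Q_{\mathcal B}(a)$ is the maximum of a walk with bounded independent steps of mean at most $-c_0r$. The exponential supermartingale bound gives $\mathbb EQ_{\mathcal B}(a)\le\min(2T,C/r)$. These levels contribute $O(\log T)$ per block.

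The range has positive length only in a shoulder season $I$. For $a$ inside it, $Q_{\mathcal B}(a)\le Q_I^1(a)$, and the ranges of different blocks of $I$ are disjoint. By (11),
$$\mathbb E[J-J^0]\le(\beta\Gamma+o(1))n+O\big((T/W)\log T\big).$$
The last term is $o(n)$ under the hypothesis of Theorem 1(c). ∎

## Appendix C. Proof of the tracking lower bound

By Theorem 1(a), it suffices to show $\mathbb E[J-J^0]\ge c_0\sqrt T$. We use two facts.

First, put $\lambda_t=2\varphi(R_t-E_t)$. Optimality in (8) gives $u_t\le U_t(a)$ whenever $E_t>0$ and $a>\lambda_t$. The function $D_t(\cdot)$ is convex and minimal at $\zeta_t$. Hence, for $\delta>0$,
$$E_t>0,\ \ \lambda_t<p_t-\delta\quad\Longrightarrow\quad D_t\ge D_t(U_t(p_t-\delta)).\tag{17}$$
The mirror statement holds when $E_t<KT$ and $\lambda_t>p_t+\delta$.

Second, (2) and (3) imply, for any schedule, any fixed set $S$ of periods and small $\delta>0$,
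$$\mathbb E\Big|\sum_{j\in S}v_j\Big|\le\frac1\delta\,\mathbb E\sum_{j\in S}D_j+C|S|\delta.\tag{18}$$

**Case 1: $\varphi\le T^{-1/2}$.** Consider a full season with $p\ge p_{\min}>0$.

If $d_{t-1}\le p_{\min}\sqrt T/4-1$, then $E_t>0$. Since $R_t\le KT$, we also have $\lambda_t\le p_{\min}/2$. By (17) with a small fixed $\delta$, and by (3), the conditional mean of $D_t$ is at least $c_0$.

Otherwise $H_{t-1}\ge c_0T^{-1/2}$. Thus $\mathbb E[H_{t-1}+D_t]\ge c_0T^{-1/2}$ throughout the season, and summation proves the claim.

**Case 2: $\varphi>T^{-1/2}$.** Put $k=T^{1/4}$. The year opens with a free season. Choose $s_0>0$ so that $0<e<K$ on $[0,3s_0]$, and consider $t\in[s_0,2s_0]$.

We may assume $\mathbb E[J-J^0]\le\sqrt T$. Then (18) with $\delta=1/k$ gives $\mathbb E|E_t-\bar E_t|=O(T^{3/4})$. So $2\le E_t\le KT-2$ with probability $1-o(1)$.

The plain average $R_t^0=N^{-1}\sum_iE^i_t$ is independent of the current year. Theorem 1(a) and (18) with $\delta=1/n$ give $\mathbb E|E_t^i-\bar E_t|=O(T^{2/3})$. Since $|E_t^i-\bar E_t|\le KT$, its $L^{8/7}$ norm is $O(T^{17/24})$. By (9) and Hölder's inequality,
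$$\mathbb E|R_t-R^0_t|=O(T^{5/24})=o(k).$$

Put $z_t=E_t-R_t+p(0)/(2\varphi)$, so that $\lambda_t-p_t=-2\varphi z_t$. The weights change by $O(1/t)$ in total variation per period, so $|z_{t+1}-z_t|\le C$.

Let $\Lambda=\lceil Ak^2\rceil$, and let $j$ range over $(t-\Lambda,t]$. Then
$$z_t=\Theta+\sum_j\zeta_j+\sum_jv_j-(R_t-R_t^0),$$
where $\Theta=E_{t-\Lambda}-R^0_t+p(0)/(2\varphi)$ is independent of $\sum_j\zeta_j$. For a large constant $A$, the Berry–Esseen theorem gives
$$\mathbb P\Big(\Big|\Theta+\sum_j\zeta_j\Big|\le3k\Big)\le\frac14.$$
For large $T$, at least one of the following therefore holds.

- $\mathbb P(|z_t|>k)\ge1/3$. On this event, $\lambda_{t+1}-p_{t+1}$ has the sign of $-z_t$ and modulus above $1/k$. The pair $(z_t,E_t)$ is independent of $\xi_{t+1}$. So (17), its mirror statement and (3) give $\mathbb ED_{t+1}\ge c_0/k^2$.
- $\mathbb P(|\sum_jv_j|>k)\ge1/3$. Then (18) with $\delta=\epsilon/k$ gives $\mathbb E\sum_jD_j\ge\epsilon/3-CA\epsilon^2\ge c_0$ for a small constant $\epsilon$.

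In either case,
$$\mathbb ED_{t+1}+\frac1\Lambda\sum_{t-\Lambda<j\le t}\mathbb ED_j\ge c_0T^{-1/2}.$$
Summing over $t\in[s_0,2s_0]$ gives $\mathbb E\sum_tD_t\ge c_0\sqrt T$. All constants are independent of $N$ and $\varphi$. ∎

## References

[1] N. Qi, K. Huang, Z. Fan, B. Xu. Long-term energy management for microgrid with hybrid hydrogen-battery energy storage: A prediction-free coordinated optimization framework. arXiv:2407.21698.

[2] Z. Guo, W. Wei, J. Bai, S. Mei. Long-term operation of isolated microgrids with renewables and hybrid seasonal-battery storage. *Applied Energy* 349 (2023).

[3] F. Schmidt. On long-duration storage, weather uncertainty and limited foresight. arXiv:2505.12538.

[4] J. Anunrojwong, A. Kumar, R. Kumar. Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage. arXiv:2610.07285.

[5] Y. Chen, Y. Zhou, B. Mo, J. Ying, Y. Ruan, Z. Ye. Online linear programming with replenishment. arXiv:2601.14629.

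[6] K. Asgari, M. J. Neely. Optimal regret for online storage control via cumulative policies. arXiv:2609.21262.

[7] M. Lifshits, E. Setterqvist. Energy of taut strings accompanying Wiener process. *Stochastic Processes and their Applications* 125 (2015).

[8] J. Cruise, L. Flatley, R. Gibbens, S. Zachary. Optimal control of storage incorporating market impact and with energy applications. arXiv:1406.3653.

[9] G. F. Newell. Queues with time-dependent arrival rates I: The transition through saturation. *Journal of Applied Probability* 5 (1968).

[10] S. Janson, G. Louchard, A. Martin-Löf. The maximum of Brownian motion with parabolic drift. *Electronic Journal of Probability* 15 (2010). arXiv:1002.0497.

[11] P. L. Ferrari, H. Spohn. Constrained Brownian motion: Fluctuations away from circular and parabolic barriers. *Annals of Probability* 33 (2005).

[12] W. H. Fleming. Exit probabilities and optimal stochastic control. *Applied Mathematics and Optimization* 4 (1978).

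[13] A. Chambolle, J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. *International Journal of Computer Vision* 84 (2009).
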